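\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Three-Step Robust MPC with One Constant Uncertain Parameter Is Undecidable over State-Feedback Policies and over Continuous Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the finite-horizon problem that robust Model Predictive Control (MPC) approximates when a linear system has a constant unknown error in its matrices and a bounded additive disturbance. If the error could change at every step, feasibility would be a linear program. For a constant error we prove that it is undecidable in two settings, already with horizon three, one uncertain parameter, and box bounds on states, inputs and disturbances. First, over policies that depend only on the time and the current state, there is one fixed system whose set of feasible initial states is undecidable and is not semialgebraic. With a margin on the disturbance bound, this problem becomes NEXP-complete. Second, over continuous policies, with or without memory and with the dimension unrestricted, the problem is undecidable even with a fixed margin. If many uncertain parameters are allowed, the largest disturbance that a continuous policy tolerates cannot be approximated within any factor. The first problem, and the second with a margin, are decidable at horizon two. Feasibility is decidable at every finite horizon when policies may have both memory and discontinuities.
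\end{abstract}

\section{Introduction}
A Model Predictive Controller (MPC) enforces constraints by solving a finite-horizon control problem at every step \cite{mayne}. With an uncertain model, this problem is posed over feedback policies. When the only uncertainty is an additive disturbance, it is expensive but well understood. For polytopic data, feasibility is a linear program on a scenario tree \cite{scokaert}, and continuous piecewise affine state feedback loses nothing \cite{bbm}. Tubes \cite{langson} and affine policies \cite{goulart} give up part of the feasible set for speed.

An error in the system matrices is often an unknown \emph{constant}. Bujarbaruah, Rosolia, St\"urz and Borrelli \cite{source} state the policy problem for this case. They solve it exactly for horizon one, and for longer horizons they cover the error by a larger additive disturbance. Other designs use finer bounds \cite{langson,chen}, or exploit the constancy of the error by learning it \cite{leeyu,parsi}. Such methods are judged by their speed and by how many feasible initial states they retain. This raises a basic question. Is the exact multi-step problem merely expensive, as in the additive case, or is it beyond any algorithm?

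Existing lower bounds do not answer this. Undecidability results for linear systems, such as those on matrix products \cite{survey} and on polyhedral invariants \cite{monniaux}, concern unbounded time. For bounded time the known results are hardness results for decidable problems. They cover one-step invariance tests \cite{houska}, the discrete version of Witsenhausen's problem \cite{wits68,pt}, and finite decentralized decision processes \cite{bernstein}. The closest models to ours are finite decision processes with a hidden constant environment, where memoryless synthesis is NP-complete \cite{vegt}. For linear plants with a constant error, \cite{shakouri} shows that static feedback can fail to stabilize, but this is a question of existence rather than of computation. We know of no earlier undecidability result for robust linear control over a fixed finite horizon.

In this paper we show that the exact problem is undecidable for two natural classes of policies. The contributions are the following.
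\begin{itemize}
\item Over state-feedback policies, the class in which the problem of \cite{source} is written, feasibility is undecidable for one fixed system with horizon three and one uncertain parameter (Theorem~\ref{thm:exact}). With a margin and unrestricted dimension it is NEXP-complete (Theorem~\ref{thm:nexp}).
\item Over continuous policies, neither memory nor a fixed margin restores decidability. Here too the horizon is three and there is one parameter, but the dimension is unrestricted (Theorem~\ref{thm:cont}). With many parameters, no terminating design method has bounded conservatism against the best continuous policy (Corollary~\ref{cor}).
\item These problems become decidable if the horizon is two, if the error may vary in time, or if policies may have both memory and discontinuities (Proposition~\ref{prop}).
\end{itemize}

Several ideas are borrowed. Signalling through the plant is Witsenhausen's \cite{wits68}, as is the link between zero-error decoding and combinatorial constraints \cite{wits76}. We adapt the clause--variable test of multi-prover proofs \cite{bfl}, the use of infinite formulas for undecidability \cite{freedman}, and the piecewise affine simulation of machines \cite{koiran}. Theorem~\ref{thm:cont} rests on the undecidability of extending continuous maps \cite{cadek}, which \cite{franek} applied to systems of equations. The new part is to realize these mechanisms in three steps of a linear system in which every set is convex and every state is disturbed.

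\subsection*{Notation}
We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $a_+=\max(a,0)$. Inequalities between vectors, and sums of a vector and a scalar, are entrywise. We set $\mathrm{sign}(0)=1$. A map is piecewise affine (PWA) if its graph is a finite Boolean combination of half-spaces. It need not be continuous. NEXP is nondeterministic exponential time.

\section{Problem Formulation}
As in \cite{source}, the system is
\begin{equation}\label{eq:sys}
x_{t+1}=(\bar A+\Delta_A)x_t+(\bar B+\Delta_B)u_t+w_t,
\end{equation}
with $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$ and $w_t\in\mathbb W$. The errors $\Delta_A\in\mathcal P_A$ and $\Delta_B\in\mathcal P_B$ are unknown and \emph{do not depend on $t$}. The polytopes $\mathcal P_A,\mathcal P_B$ are given by vertices, and the polytopes $\mathbb W,\mathcal X,\mathcal U,\mathcal X_N$ by inequalities. All data are rational.

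A \emph{policy} is a sequence of maps $u_t=\pi_t(x_0,\dots,x_t)$. It is \emph{continuous} if every $\pi_t$ is. It is a \emph{state-feedback} policy if $\pi_t$ depends only on $x_t$, and a \emph{law} if, in addition, it does not depend on $t$. A policy is \emph{feasible} from a given $x_0$ if
\begin{equation}\label{eq:feas}
x_t\in\mathcal X,\quad u_t\in\mathcal U\quad(t<N),\qquad x_N\in\mathcal X_N,
\end{equation}
for all admissible errors and disturbances. It is feasible \emph{with margin $\varepsilon$} if this still holds with $\mathbb W$ replaced by $\mathbb W\oplus[-\varepsilon,\varepsilon]^d$. Over state-feedback policies, \eqref{eq:feas} is the constraint system of \cite[Problem~(5)]{source}. The cost plays no role below.

\begin{definition}
An instance is \emph{basic} if:
\begin{enumerate}[(i)]
\item $N=3$, $\Delta_A=0$, and $\bar A$ is nilpotent;
\item $\Delta_B=\theta B_1$ for one scalar $\theta\in[-1,1]$;
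\item $\mathbb W=[-1,1]^d$, $\mathcal U=[-2,2]^m$, and $\mathcal X$ is a box with the origin in its interior;
\item $\mathcal X_N$ is the maximal robust positive invariant subset of $\mathcal X$ under $u=0$.
\end{enumerate}
\end{definition}
Basic instances satisfy Assumptions~1 and~2 of \cite{source} with zero terminal gain, and their terminal set is the one used there. We ask three questions.
\begin{enumerate}[(A)]
\item Can feasibility be decided exactly?
\item Can it be decided up to a margin?
\item Which features of the problem are responsible?
\end{enumerate}

\noindent\textbf{Approach Insight}: A constant parameter stays in the plant after it has disappeared from the state. We make the last input depend on knowing $\theta$ roughly, so that the previous input must make $\theta$ visible. This requirement is not convex. A controller without memory must \emph{signal} to itself what it has already seen, and collisions between signals encode an infinite Boolean formula. A controller that has not seen $\theta$ must \emph{probe} it, and a continuous choice of probing direction is a map into a sphere.

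\section{Design of the Instances}
This section reduces the construction to a game and then builds two games. The lemmas are proved in the Appendix.

\subsection{A Three-Round Game}
Nature fixes $\theta\in[-1,1]$, and $z_0=\xi$ is given. In round $t=0,1,2$ the controller sees $z_t$ and picks an action $v_t$. Then
\begin{equation}\label{eq:game}
z_{t+1}=L_tz_t+(E_t+\theta F_t)v_t+w_t,\quad\|w_t\|\le1 .
\end{equation}
The dimensions may depend on $t$. A strategy $v_t=f_t(z_0,\dots,z_t)$ \emph{wins} if, for all $\theta$ and all disturbances,
\begin{equation}\label{eq:win}
\|v_t\|\le2,\quad H_tz_t+G_tv_t\le h_t,\quad |z_3|\le7 .
\end{equation}
It is \emph{memoryless} if each $f_t$ depends only on $z_t$. It wins \emph{with margin} $\mu\in[0,1/8]$ if it wins with $\|w_t\|\le1+\mu$ and with $h_t-\mu$ in place of $h_t$. A \emph{size} of the game is an integer $\beta\ge8$ that bounds $\|\xi\|$, $\|h_t\|$ and the norms of all its matrices.

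The last round is the same in all our games:
\begin{equation}\label{eq:last}
v_2=(b,g),\quad b\ge7/8,\quad z_3=8(\theta b-g)+w_2 .
\end{equation}
We use two facts about it.
\begin{enumerate}[(F1)]
\item If $|\theta-g|\le5/8$, the action $(1,g)$ succeeds with margin $1/8$.
\item No action succeeds for both $\theta=1$ and $\theta=-1$. Such an action would satisfy $|\pm b-g|\le3/4$, hence $b\le3/4$.
\end{enumerate}

\subsection{From Games to Basic Instances}
Put $M=4\beta^4$ and $\delta=1/(14M)$. The input is $u=(v^0,v^1,v^2)$. The state is
\[
x=(c^0,c^1,c^2,z^0,z^1,z^2,z^3,\rho),
\]
where the scalars $c^t$ form a clock and $\rho$ monitors the constraints of the game. For $t=0,1,2$ consider the inequalities
\begin{subequations}\label{eq:rows}
\begin{align}
H_tz^t+G_tv^t+Mc^t&\le h_t+M(10+t),\label{eq:rowa}\\
\pm v^s+Mc^t&\le\tfrac1{2\beta}+M(10+t),\quad s\ne t.\label{eq:rowb}
\end{align}
\end{subequations}
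We call these the rows of index $t$, and stack all rows as $\mathbf Hx+\mathbf Gu\le\mathbf h$. Note that $\mathbf h>0$. The dynamics are
\begin{equation}\label{eq:dyn}
\begin{aligned}
&(c^0,c^1,c^2)^+=(0,c^0,c^1)+w,\qquad (z^0)^+=w,\\
&(z^{t+1})^+=L_tz^t+(E_t+\theta F_t)v^t+w,\quad t=0,1,2,\\
&\rho^+=\delta(\mathbf Hx+\mathbf Gu)+w,
\end{aligned}
\end{equation}
where each $w$ denotes a separate block of the disturbance. The box $\mathcal X$ is
\[
\|(c,z^0,z^1,z^2)\|\le3\beta^3,\quad|z^3|\le7,\quad-3\le\rho\le1+\delta\mathbf h .
\]
The initial state $x_0(\xi)$ has $c^0=10$, $z^0=\xi$ and all other entries zero. Since $L_2=0$, we have $\bar A^4=0$. Thus $\mathcal X_N$ is a polytope that can be computed in polynomial time.

\begin{lemma}\label{lem:embed}
This basic instance has the following properties.
\begin{enumerate}[(a)]
\item A memoryless strategy that wins with margin $\mu$ gives a law that is feasible from $x_0(\xi)$ with margin $\mu/(64\beta^5)$. The law satisfies the state and input constraints for all $t\ge0$. It is continuous, or PWA, if the strategy is.
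\item A policy that ensures $u_0,u_1,u_2\in\mathcal U$ and $x_1,x_2,x_3\in\mathcal X$ from $x_0(\xi)$ gives a winning strategy. The strategy is memoryless if the policy is a state-feedback policy. It is continuous, or Borel, if the policy is.
\end{enumerate}
\end{lemma}

\subsection{The Signalling Game}\label{sec:signal}
Let $S$ be a finite union of rational polytopes of points
\[
\omega=(p^1,p^2,p^3,s,\zeta),
\]
with $p^i\in[-1,1]^n$, $s\in\{\pm1\}^3$ and $\zeta\in[-2,2]^r$. For $\|\xi\|\le1$, the \emph{clauses} of the formula $\Phi(\xi)$ are the points $\omega\in S$ with $\|\zeta-\xi\|\le1$. An assignment $\alpha:[-1,1]^n\to\{\pm1\}$ \emph{satisfies} $\Phi(\xi)$ if every clause has an index $i$ with $\alpha(p^i)=s_i$.

We always add to $S$ all points with $p^1=p^2=p^3$ and $s$ not constant. These \emph{diagonal} clauses hold for every $\alpha$. By distributivity we can write
\[
S=\bigcap\nolimits_e\bigcup\nolimits_k\{\omega:\ell_{ek}(\omega)\le0\}
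\]
with finitely many affine functions $\ell_{ek}$, scaled so that $|\ell_{ek}|\le1$ on $\|\omega\|\le2$.

In round 0 the action is a scalar $a\ge1$, and $z_1=(\sigma_0,\sigma_1,\sigma_2,\omega)$. Here $\sigma_0=8\theta a+w$ and $\zeta=\xi+w$, and every other entry is a pure disturbance in $[-1,1]$. In round 1 the action is a message $y$ together with a scalar $\tau$, and $z_2=y+w$.

The message has four kinds of entries. For $i=1,2,3$ there are \emph{position} entries $(i,l,\pm)$ with $l\le n$, \emph{literal} entries $(i,\pm)$, and one \emph{waiver} entry. These belong to \emph{slot} $i$. There is also one \emph{flag} entry for each $e$. We define four systems of linear inequalities, called roles.

\noindent\textbf{Role 0 (clause):} $y\ge0$, and
\begin{itemize}
\item position entry $(i,l,\pm)$ is at most $1\pm p^i_l$;
\item literal entry $(i,\pm)$ is at most $(1\pm s_i)/2$;
\item the three waivers sum to at most $3$;
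\item flag $e$ is at most $1+\ell_{ek}(\omega)$ for every $k$.
\end{itemize}
\noindent\textbf{Role $j\in\{1,2,3\}$ (variable):} $|\tau|\le1$, and in $\bar y=-y$,
\begin{itemize}
\item position entry $(j,l,\pm)$ equals $1\mp p^j_l$;
\item literal entry $(j,\pm)$ equals $1\pm\tau$;
\item waiver $j$ and all flags equal $1$;
\item all entries of the other two slots equal $0$.
\end{itemize}

Let $M'-1\ge0$ bound the violation of these inequalities over all actions and all $\omega$ of norm at most $2$. The constraints of round 1 are the inequalities of all four roles, with those of role $j$ relaxed by $M'D_j$, where
\begin{align*}
D_0&=1-\sigma_0/9,& D_1&=3+\sigma_0/9-\sigma_1-\sigma_2,\\
D_3&=2+\sigma_0/9+\sigma_1,& D_2&=3+\sigma_0/9-\sigma_1+\sigma_2 .
\end{align*}
Only $z_0$ depends on $\xi$.

\begin{lemma}\label{lem:signal}
The signalling game has a winning memoryless strategy if and only if $\Phi(\xi)$ is satisfiable. A PWA satisfying assignment gives a PWA strategy. A Borel winning memoryless strategy gives a Borel satisfying assignment.
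\end{lemma}

\subsection{The Probing Game}
Let $\mathcal K$ be a simplicial complex with vertices $1,\dots,r$. Let $\mathcal K_0$ be the subcomplex of all faces contained in a vertex set $V$. Each $i\in V$ has a label $\lambda_i\in\{\pm\mathbf e_1,\pm\mathbf e_2,\pm\mathbf e_3\}\subset\mathbb R^3$, and adjacent vertices never have opposite labels. Realize the complex as
\[
|\mathcal K|=\{q\in[0,1]^r:\ \mathrm{supp}\,q\in\mathcal K,\ \|q\|=1\}.
\]
The map $\Lambda(q)=\sum_{i\in V}q_i\lambda_i$ does not vanish on $|\mathcal K_0|$. We say that the labelling \emph{extends} if the restriction of $\Lambda$ to $|\mathcal K_0|$ has a continuous extension $|\mathcal K|\to\mathbb R^3\setminus\{0\}$.

In round 0 the action has no effect, $\xi=0$, and $z_1=w\in[-1,1]^r$. Put $q=(1+z_1)/2$. In round 1 the action $v$ consists of $\nu\in\mathbb R^3$, a scalar $\varphi_0$, and a scalar $\varphi_J$ for each minimal non-face $J$ of $\mathcal K$. The constraints are
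\begin{equation}\label{eq:probe}
\begin{aligned}
-\lambda_i^\top\nu&\le\tfrac1{32}+4(1-q_i),&&i\in V,\\
|\varphi_0|&\le\tfrac1{32}+4(1-q_i),&&1\le i\le r,\\
|\varphi_J|&\le\tfrac1{32}+4q_i,&&i\in J,
\end{aligned}
\end{equation}
and $z_2=(16\theta v,\,16v)+w$. This game has size $16$.

\begin{lemma}\label{lem:probe}
If the labelling extends, a continuous memoryless strategy wins the probing game with margin $1/100$. Otherwise no continuous strategy wins, even with memory.
\end{lemma}

\section{Undecidability and Complexity}
We now answer Questions (A)--(C). Throughout, $\varepsilon_0>0$ is a rational absolute constant. The proofs are in the Appendix.

\subsection{State-Feedback Policies}
\begin{theorem}\label{thm:exact}
There is one basic instance with the following property. Let $\Pi$ be any class of state-feedback policies that contains the PWA laws. Let $\mathcal R$ be the set of initial states from which some policy in $\Pi$ is feasible. Then no algorithm decides whether a rational point lies in $\mathcal R$, and $\mathcal R$ is not semialgebraic.
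\end{theorem}

Hence no finite family of linear, quadratic or semidefinite programs has $\mathcal R$ as its set of feasible initial states. The exact horizon-one formulation of \cite{source} has no counterpart of this kind at horizon three.

The proof uses exact contact between disturbance boxes. A margin removes this effect, but the problem stays intractable.

\begin{theorem}\label{thm:nexp}
Given an instance of \eqref{eq:sys}--\eqref{eq:feas} with $N$ in unary, a state $x_0$ and a rational $\varepsilon>0$, it is NEXP-complete to distinguish the following cases:
\begin{enumerate}[(i)]
\item some state-feedback policy is feasible with margin $\varepsilon$;
\item no state-feedback policy is feasible.
\end{enumerate}
Hardness holds for basic instances of unrestricted dimension with $\varepsilon=\varepsilon_0$.
\end{theorem}

Since $\mathrm P\ne\mathrm{NEXP}$, this excludes polynomial-time algorithms unconditionally.

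\subsection{Continuous Policies}
Continuous policies include affine disturbance feedback, the continuous PWA laws of explicit MPC, and ReLU networks. When all continuous policies are allowed, even the problem with a margin is undecidable.

\begin{theorem}\label{thm:cont}
Given a basic instance of unrestricted dimension and a state $x_0$, no algorithm distinguishes the following cases:
\begin{enumerate}[(i)]
\item some continuous PWA law is feasible with margin $\varepsilon_0$;
\item no continuous policy is feasible, even if it may use the whole state history.
\end{enumerate}
\end{theorem}

Say that a continuous PWA law has \emph{complexity} at most $k$ if its graph is a union of at most $k$ polyhedra, each given by at most $k$ inequalities.

\begin{corollary}\label{cor}
\begin{enumerate}[(a)]
\item In case (i) of Theorem~\ref{thm:cont}, the least complexity of a feasible continuous PWA law is not bounded by any computable function of the data.
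\item Let $N=3$, and let $\mathcal P_A$ be a box of unrestricted dimension. No algorithm distinguishes instances where a continuous PWA law is feasible for $\|w_t\|\le\varepsilon_0/10$ from instances where no continuous policy is feasible even for $w_t=0$.
\end{enumerate}
\end{corollary}

By (b), the largest disturbance bound that a continuous policy tolerates (taken as zero if there is none) cannot be computed within any finite factor.

\begin{remark}
By Lemma~\ref{lem:embed}, the lower bounds in Theorems~\ref{thm:exact}--\ref{thm:cont} also hold for every $N>3$, and for constraint satisfaction at all times. In particular, it is undecidable whether any memoryless law keeps a given initial state safe forever.
\end{remark}

\subsection{Decidable Cases}
If the error may change at every step, or is absent, feasibility is decided by linear programming, and continuous PWA state feedback suffices \cite{scokaert,bbm}. The other hypotheses are needed as well.

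\begin{proposition}\label{prop}
Consider general instances of \eqref{eq:sys}--\eqref{eq:feas}.
\begin{enumerate}[(a)]
\item Over all policies, feasibility is decidable for every finite $N$, and the set of feasible initial states is semialgebraic.
\item For $N\le2$ the same holds over state-feedback policies.
\item For $N\le2$ an algorithm distinguishes the two cases of Theorem~\ref{thm:cont}, for any given positive margin.
\end{enumerate}
\end{proposition}

\begin{table}[h]
\caption{Feasibility with a constant model error and a finite horizon $N\ge3$.}
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Policies}&\textbf{Exact}&\textbf{With a margin}\\\hline
State feedback&undecidable&NEXP-complete\\\hline
Continuous, any memory&undecidable&undecidable\\\hline
Unrestricted&decidable&decidable\\\hline
\end{tabular}
\end{table}

\section{An Example}
The signalling game also gives a basic instance that has a feasible state-feedback policy but no Borel one. We use a standard example from Borel graph coloring \cite{kst}. Take $n=1$, omit $\zeta$, and let
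\[
T=\{(p,2p):\tfrac13\le p\le\tfrac12\}\cup\{(p,\tfrac23p):\tfrac12\le p\le1\}.
\]
For each $(p,p')\in T$, include the two clauses with positions $(p,p',p')$ and constant $s$. Together they say that $\alpha(p)\ne\alpha(p')$.

The map $p\mapsto\log_3p \bmod 1$ turns $T$ into the rotation of the circle by the irrational number $\log_32$. By the axiom of choice we can pick one point in each orbit and alternate signs along the orbit. This satisfies the formula.

A Borel satisfying assignment would give a Borel set that the rotation maps onto its complement. That set would have measure $1/2$ and be invariant under the rotation by $2\log_32$, which contradicts ergodicity. The claim follows from Lemmas~\ref{lem:embed} and~\ref{lem:signal}.

\section{Conclusions}
With a constant model error, the three-step robust MPC problem is undecidable over state-feedback policies and over continuous policies. Schemes such as \cite{source} cover the error by a time-varying one. They thereby replace an unsolvable problem by a solvable one, and some loss is unavoidable in any terminating method that works within these classes. Their guarantees are not affected by our results.

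The instances are specially constructed and have large dimension, so we make no claim about typical plants. We also make no undecidability claim for finitely parametrized classes such as affine policies. Exactness is recovered by allowing both memory and switching.

\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:embed}}
We first record bounds that hold from $x_0(\xi)$ whenever $\|u\|\le2$ and $\|w\|\le1+\varepsilon\le3/2$. At time $t\le2$,
\[
|c^t-10|\le t(1+\varepsilon).
\]
All other clock values, at all times, have modulus at most $9/2$. Since $\beta\ge8$, we get successively $\|z^0\|\le\beta$, $\|z^1\|\le2\beta^2$ and $\|z^2\|\le3\beta^3$. Hence
\begin{equation}\label{eq:mask}
\|\mathbf Hx+\mathbf Gu\|\le3\beta^4+2\beta+13M\le14M=1/\delta,
\end{equation}
and $\|\rho\|\le5/2$. So the only constraints of $\mathcal X$ that can fail are $|z^3|\le7$ and $\rho\le1+\delta\mathbf h$.

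\noindent\textbf{(a)} Put $\varepsilon=\mu/(16\beta M)=\mu/(64\beta^5)$. Let $\chi(c)$ be $c-5$ clipped to $[0,2]$. The law sets $v^t$ equal to $f_t(z^t)$, clipped entrywise to $[-\chi(c^t),\chi(c^t)]$. This preserves continuity and piecewise affinity.

At time $t\le2$ we have $c^t\ge7$, so the law plays $v^t=f_t(z^t)$ and sets the other input blocks to zero. From time 3 on it plays $u=0$. Therefore the values of $z^t$ at time $t$ form a play of the game with disturbances bounded by $1+\mu$. This gives $|z^3|\le7$ at time 3. At all other times $|z^3|\le3/2$.

At time $t\le2$ we have $c^t\le10+t+2\varepsilon$. So the rows of index $t$ hold with slack at least
\[
\min\{\mu,\tfrac1{2\beta}\}-2M\varepsilon\ge\mu/\beta-2M\varepsilon=14M\varepsilon .
\]
For a row of any other index $s$, or of any index $s$ after time 2, we have $c^s\le9/2$ and $v^s=0$. The clock term then provides slack at least $5M$, and the remaining terms use at most $M$.

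Thus every row has slack at least $\varepsilon/\delta$, and
\[
\rho^+\le\delta\mathbf h-\varepsilon+(1+\varepsilon)=1+\delta\mathbf h .
\]
The state stays in $\mathcal X$ forever, with $u=0$ from time 3 on. Hence $x_t\in\mathcal X_N$ for $t\ge3$.

\noindent\textbf{(b)} For $t\le2$, let $\hat x_t(z)$ be the state with $c^t=10+t$, $z^t=z$ and all other entries zero. Define $f_t(z_0,\dots,z_t)$ as the block $v^t$ of $\pi_t(\hat x_0(z_0),\dots,\hat x_t(z_t))$. This strategy inherits the stated properties of $\pi$.

Fix $\theta$ and a play of the game. We show by induction on $t\le2$ that $\hat x_0(z_0),\dots,\hat x_t(z_t)$ is a trajectory of \eqref{eq:dyn} under $\pi$ with the same $\theta$. This is clear for $t=0$.

Suppose it holds for $t$. The disturbance on $\rho$ may equal $+1$, so $x_{t+1}\in\mathcal X$ forces all rows \eqref{eq:rows} to hold. At $\hat x_t(z_t)$ the rows of index $t$ read
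\[
H_tz_t+G_tv^t\le h_t,\qquad\|v^s\|\le1/(2\beta)\quad(s\ne t).
\]
The first inequality is the constraint of round $t$. Apply the disturbance of the game to the block $z^{t+1}$. For $t=2$ this gives $|z_3|\le7$.

For $t<2$ we choose the remaining disturbances as follows. On $c^{t+1}$ take $+1$, and on the other clock entries and $z^0$ take $0$. For $s\ne t$ we have $z^s=0$ and $\|(E_s+\theta F_s)v^s\|\le1$, so a disturbance can set $z^{s+1}$ to zero. By \eqref{eq:mask}, a disturbance can also set $\rho$ to zero. The next state is then $\hat x_{t+1}(z_{t+1})$. This completes the induction, and the strategy wins.

\subsection{Proof of Lemma~\ref{lem:signal}}
Messages $y$ and $-\bar y$ can produce the same $z_2$ if and only if $\|y+\bar y\|\le2$.

\noindent\textbf{From an assignment to a strategy.} Let $\alpha$ satisfy $\Phi(\xi)$. Play $a=1$, so that $|\sigma_0|\le9$ and all $D_j\ge0$. Select a role from $z_1$:
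\begin{itemize}
\item role 0 if $\sigma_0\ge0$;
\item role 3 if $\sigma_0<0$ and $\sigma_1<0$;
\item otherwise, role 1 if $\sigma_2\ge0$ and role 2 if $\sigma_2<0$.
\end{itemize}
In each case $D_j\ge1$ for the three roles not selected. So it suffices to satisfy the inequalities of the selected role.

In role $j\ge1$, play $\tau=\alpha(p^j)$, which determines the message. In role 0, play $\tau=0$ and give the position, literal and flag entries their largest allowed values. If $\omega\notin S$, set the waivers to zero. If $\omega\in S$, then $\omega$ is a clause. Let $i^*$ be the first index with $\alpha(p^{i^*})=s_{i^*}$. Set waiver $i^*$ to $0$ and the other two waivers to $3/2$. All actions have norm at most $2$.

Compare a message $y$ of role 0, sent at $\omega$, with a message $-\bar y$ of role $j$, sent at position $p$. Some entry of $y+\bar y$ exceeds $2$:
\begin{itemize}
\item If $\omega\notin S$, some $e$ has $\ell_{ek}(\omega)>0$ for all $k$. Flag $e$ then exceeds $2$.
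\item If $\omega\in S$ and $j\ne i^*$, waiver $j$ equals $5/2$.
\item If $j=i^*$ and $p_l\ne p^j_l$ for some $l$, a position entry equals $2+|p_l-p^j_l|$.
\item If $j=i^*$ and $p=p^j$, the literal entry $(j,s_j)$ equals $3$.
\end{itemize}

Let $Y$ be the set of values of $z_2$ that can follow role 0. We have shown that no other role leads into $Y$. If $z_2\in Y$, then $\sigma_0\ge0$ and so $\theta\ge-1/8$. Otherwise $\theta\le1/8$. Play $(1,1/2)$ on $Y$ and $(1,-1/2)$ elsewhere. This wins by (F1).

If $\alpha$ is PWA, all these maps are defined by finitely many linear inequalities and projections. They are therefore PWA, after extension by zero outside the range of $z_1$.

\noindent\textbf{From a strategy to an assignment.} Take a winning memoryless strategy, with first action $a\ge1$. For $j\ge1$ and $p\in[-1,1]^n$, consider the following observation, which is possible when $\theta=-1$. Put $\sigma_0=-8a-1$. Put $(\sigma_1,\sigma_2)$ equal to $(1,1)$, $(1,-1)$ or $(-1,0)$ for $j=1,2,3$ respectively. Put $p^j=p$ and $\zeta=\xi$, and set the rest to zero.

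Here $D_j\le0$, so the action obeys role $j$. Let $\alpha_j(p)$ be the sign of its entry $\tau$. This function is Borel if the strategy is.

Let $\omega$ be a clause. When $\theta=1$, the observation $(8a+1,0,0,\omega)$ is possible and has $D_0\le0$. Its message $y$ obeys role 0, so some waiver $j$ is at most $1$. We claim that $\alpha_j(p^j)=s_j$.

Suppose not. Let $(-\bar y,\tau)$ be the action at the observation above for $j$ and $p^j$, so that $s_j\tau\le0$. All entries of $y+\bar y$ are nonnegative, and all are at most $2$:
\begin{itemize}
\item Outside slot $j$ and the flags, $y\le2$ and $\bar y=0$.
\item The position entries of slot $j$ are at most $(1\pm p^j_l)+(1\mp p^j_l)=2$.
\item Literal entry $(j,s_j)$ is at most $1+(1+s_j\tau)\le2$, and literal entry $(j,-s_j)$ is at most $0+2$.
\item Waiver $j$ is at most $1+1$.
\item Each flag is at most $1+1$, because $\omega\in S$.
\end{itemize}
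So one value of $z_2$ is possible for both $\theta=1$ and $\theta=-1$. A memoryless strategy gives it a single action, which contradicts (F2). This proves the claim.

Every clause therefore has an index $j$ with $\alpha_j(p^j)=s_j$. If $(\alpha_1(p),\alpha_2(p),\alpha_3(p))$ were not constant, the diagonal clause with the opposite signs would violate this. Hence $\alpha_1=\alpha_2=\alpha_3$, and this assignment satisfies $\Phi(\xi)$.

\subsection{Proof of Lemma~\ref{lem:probe}}
\noindent\textbf{Case 1: the labelling extends.} Let $C$ be the set of nonzero $q\ge0$ whose support is a face of $\mathcal K$. Normalize the extension to have norm one, and extend it to $C$ so that it is constant on rays. This gives a continuous map $\Psi:C\to\mathbb R^3$ with $\|\Psi\|=1$. It satisfies $\Psi=\Lambda/\|\Lambda\|$ at points of $C$ supported in $V$.

Let $\mu=1/100$, and clip the observed $q$ to $[0,1]^r$. This changes the right sides of \eqref{eq:probe} by at most $2\mu$. As $3\mu<1/32$, it suffices to satisfy \eqref{eq:probe} for the clipped $q$ with the terms $1/32$ deleted. Put
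\[
\varphi_0=\min\{1,4(1-\|q\|)\},\quad\varphi_J=\min\{1,4\min_{i\in J}q_i\},
\]
\[
\Gamma(q)=\max\{1-\|q\|,\ \max_J\min_{i\in J}q_i\}.
\]
Let $\gamma$ be a continuous function with values in $[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/3,1]$.

If $\Gamma(q)>1/3$, set $\nu=0$. If $\Gamma(q)\le1/3$, the vector $(q-1/2)_+$ is nonzero and its support contains no minimal non-face, so it lies in $C$. Split it as $q'+q''$, with $q'$ supported in $V$ and $q''$ supported outside $V$. Set
\[
\nu=\gamma(\Gamma(q))\,\Psi\big(q'+(1-4\|q'\|)_+\,q''\big).
\]
The argument of $\Psi$ is nonzero and lies in $C$, so $v$ is a continuous function of $z_1$.

The constraints on $\varphi_0$ and $\varphi_J$ hold by construction. The constraint for $i\in V$ holds if $q_i\le3/4$ or $\nu=0$, since $\|\nu\|\le1$. Otherwise $\|q'\|>1/4$, so $\nu$ is a positive multiple of $\Lambda(q')$. The support of $q'$ is a face containing $i$, and it carries no label $-\lambda_i$. Hence $\lambda_i^\top\nu\ge0$.

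We always have $\|v\|=1$. Indeed, if $\Gamma\ge1/4$ then $\varphi_0$ or some $\varphi_J$ equals $1$, and otherwise $\|\nu\|=1$. Write $z_2=(y',y'')$. Then $\|y'-\theta y''\|\le3$ and $\|y''\|\ge14$. Put $\psi_i=(|y''_i|-8)_+$ and
\[
g=\frac{\sum_{i:\psi_i>0}\psi_i\,y'_i/y''_i}{\max\{1,\sum_i\psi_i\}} .
\]
This is a continuous function of $z_2$. On possible observations it is a convex combination of numbers within $3/8$ of $\theta$. The strategy wins with margin $\mu$ by (F1).

\noindent\textbf{Case 2: a continuous strategy wins.} We show that the labelling extends. The observation $z_1$ does not depend on $\theta$. If $\|v\|\le1/16$ at some $z_1$, then $z_2=(0,16v)$ is possible for both $\theta=1$ and $\theta=-1$, after the same history. This contradicts (F2), so $\|v\|>1/16$.

On $|\mathcal K|$, the constraints \eqref{eq:probe} bound $|\varphi_0|$ and all $|\varphi_J|$ by $1/32$. Thus $\nu$ is a continuous map on $|\mathcal K|$ with $\|\nu\|>1/16$.

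On $|\mathcal K_0|$ define
\[
\tilde\Lambda(q)=\sum_{i\in V}(q_i-127/128)_+\lambda_i .
\]
A face has no opposite labels. So $\tilde\Lambda$ does not vanish, and the segment from $\tilde\Lambda(q)$ to $\Lambda(q)$ avoids the origin.

The segment from $\nu(q)$ to $\tilde\Lambda(q)$ also avoids the origin. Otherwise $\nu(q)$ is a negative multiple of $\tilde\Lambda(q)$. Choose $l$ with $|\nu_l|>1/16$. Then some $i$ with $q_i>127/128$ has $\lambda_i=-\mathrm{sign}(\nu_l)\mathbf e_l$. For this $i$, \eqref{eq:probe} gives $|\nu_l|\le1/32+4/128=1/16$, a contradiction.

So $\Lambda$ and $\nu$ are homotopic as maps $|\mathcal K_0|\to\mathbb R^3\setminus\{0\}$. Since $\nu$ is defined on all of $|\mathcal K|$, the homotopy extension property of simplicial pairs shows that $\Lambda$ extends.

\subsection{Proof of Theorem~\ref{thm:exact}}
Two-counter machines simulate Turing machines \cite{minsky}. Hence there is a fixed deterministic two-counter machine with the following property. No decidable set contains all $k$ for which it accepts from the counter values $(k,0)$ and no $k$ for which it rejects.

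Number its instructions $1,\dots,I$, with start instruction $1$. Encode instruction $i$ and counters $k_1,k_2$ by
\[
p=(i/I,\,2^{-k_1},\,2^{-k_2}).
\]
An increment halves a coordinate. A zero test distinguishes the value $1$ from the interval $[0,1/2]$, and a decrement doubles a coordinate in that interval. So one step is a partial map on $[0,1]^3$ whose graph $T$ is a finite union of rational polytopes.

Take $n=3$ and $r=2$. Besides the diagonal clauses, let $S$ contain the following, with literals repeated to fill three slots:
\begin{itemize}
\item ``$\alpha(p)=-1$ or $\alpha(p')=1$'', for $(p,p')\in T$ and every $\zeta$;
\item ``$\alpha(p)=-1$'', for every $p$ at the rejecting instruction and every $\zeta$;
\item ``$\alpha(1/I,\kappa,1)=1$'', with $\zeta=(1+\kappa,1-\kappa)$, for $\kappa\in[0,1]$.
\end{itemize}
For $\xi_k=(2^{-k},-2^{-k})$, a point of the last kind satisfies $\|\zeta-\xi_k\|\le1$ exactly when $\kappa=2^{-k}$. So every assignment satisfying $\Phi(\xi_k)$ equals $1$ along the run from $(k,0)$.

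If the machine rejects, $\Phi(\xi_k)$ is therefore unsatisfiable. If it accepts, the assignment equal to $1$ on the finite run and to $-1$ elsewhere is PWA and satisfies $\Phi(\xi_k)$.

Apply Lemma~\ref{lem:signal}, and Lemma~\ref{lem:embed} with $\mu=0$. The resulting instance does not depend on $k$. If the machine accepts, a PWA law is feasible from $x_0(\xi_k)$. If it rejects, no state-feedback policy is feasible. Hence $\{k:x_0(\xi_k)\in\mathcal R\}$ is undecidable.

The points $x_0(\xi_k)$ lie on a line and converge monotonically. A semialgebraic set meets a line in finitely many intervals and points. If $\mathcal R$ were semialgebraic, the above set of integers would be finite or cofinite, and thus decidable.

\subsection{Proof of Theorem~\ref{thm:nexp}}
\noindent\textbf{Hardness.} The following succinct satisfiability problem is NEXP-complete \cite{bfl}. A Boolean circuit with inputs $(p^1,p^2,p^3,s,\zeta)$ is given. The clauses are the tuples $(p^1,p^2,p^3,s)$ that it accepts for some $\zeta$. One must decide whether some $\alpha:\{\pm1\}^n\to\{\pm1\}$ satisfies all clauses.

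Modify the circuit so that it also accepts the diagonal clauses, and append its gate values to $\zeta$. The accepted Boolean points $\omega$ then form the solution set $S$ of a conjunctive normal form of polynomial size. Let $\ell_{ek}$ be the affine function of one coordinate that equals $0$ when literal $k$ of conjunct $e$ is true and $1$ when it is false.

Use the signalling game with $\xi=0$ and three changes:
\begin{enumerate}
\item The action of round 1 includes a vector $\tilde\omega$ with $-1\le\tilde\omega\le1$ and $2\omega-1\le\tilde\omega\le2\omega+1$. The roles use $\tilde\omega$ in place of $\omega$.
\item Every inequality in $H_1z_1+G_1v_1\le h_1$ is relaxed by $1/16$.
\item The observation is $z_2=\frac89y+w$.
\end{enumerate}
Each role inequality has at most three variables and bounded coefficients. So $M'$ and the size $\beta$ are absolute constants. Put $\mu=1/(64M')$.

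Suppose the formula is satisfiable. Play $a=1+\mu$ and $\tilde\omega=\mathrm{sign}(\omega)$, and otherwise follow the strategy of Lemma~\ref{lem:signal} with $\tilde\omega$ in place of $\omega$. Let the disturbances be bounded by $1+\mu$.

The selected role has $D_j\ge-3\mu$, and the others have $D_j\ge1-2\mu$. The inequalities in change 1 fail by at most $2\mu$ before relaxation. So all constraints of round 1 hold with slack at least $\mu$.

Since $\tilde\omega$ is Boolean, the entry of $y+\bar y$ exhibited in the proof of Lemma~\ref{lem:signal} is now at least $5/2$. As $\frac89\cdot\frac52>2(1+\mu)$, the observation $z_2$ still determines whether $\sigma_0\ge0$. The bounds $\theta\ge-1/8$ and $\theta\le1/8$ are unchanged. The strategy wins with margin $\mu$.

Conversely, take a winning memoryless strategy and repeat the second half of the proof of Lemma~\ref{lem:signal} at Boolean positions and clauses. Whenever an entry of $\omega$ is $\pm1$, the corresponding entry of $\tilde\omega$ is within $1/16$ of it. Each upper or lower bound on an entry of $y+\bar y$ thus worsens by at most $4/16$. So $\|y+\bar y\|\le9/4$, and the two messages still produce a common $z_2$. The same argument gives a satisfying assignment.

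Lemma~\ref{lem:embed} completes this polynomial-time reduction, for any $\varepsilon_0\le\mu/(64\beta^5)$.

\noindent\textbf{Membership.} Let $\bar\beta\ge1$ bound the norms of all admissible $A=\bar A+\Delta_A$ and $B=\bar B+\Delta_B$, and put $\eta=\varepsilon/(3\bar\beta)$. Let $[x]$ denote rounding down to the grid $\eta\mathbb Z^d$, except that at time 0 we put $[x_0]=x_0$.

Suppose $\pi$ is a state-feedback policy that is feasible with margin $\varepsilon$. Let $\pi'_t(x)$ be a point of $\mathcal U$ of polynomial bit size that depends only on $t$ and $[x]$. Choose it within $\eta$ of $\pi_t([x])$ whenever $\pi_t([x])\in\mathcal U$. Such points exist, by rounding the weights in a convex combination of at most $m+1$ vertices of $\mathcal U$.

Consider a trajectory of $\pi'$. By induction, $[x_0],\dots,[x_t]$ followed by either $x_{t+1}$ or $[x_{t+1}]$ is a trajectory of $\pi$ for the same $(A,B)$ with the enlarged disturbance set. Indeed, the extra disturbance is at most $2\bar\beta\eta+\eta\le\varepsilon$. Hence $\pi'$ is feasible.

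On $\mathcal X$, the policy $\pi'$ is a table of exponential size. Guess such a table. For each of the exponentially many sequences of grid cells, the existence of a constraint violation along that sequence is an existential sentence over the reals of polynomial size. It can be decided in exponential time \cite{bpr}. Accept if there is no violation. Some guess is accepted in case (i), and none in case (ii).

\subsection{Proof of Theorem~\ref{thm:cont}}
We use \cite[Theorem~1.1]{cadek} for the target $S^2$. It states that no algorithm decides, given a finite four-dimensional simplicial complex $\mathcal K$, a subcomplex $\mathcal K_0$ and a simplicial map from $\mathcal K_0$ to a fixed triangulation of $S^2$, whether the map extends continuously to $|\mathcal K|$.

Fix a simplicial homotopy equivalence from an iterated barycentric subdivision of that triangulation to the boundary of the octahedron with vertices $\pm\mathbf e_l$. One exists by simplicial approximation. Subdivide $\mathcal K$ the same number of times, at least once, and compose the maps. Extendability is unchanged, since it is invariant under homotopy of the map and homotopy equivalence of the target.

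After subdivision, $\mathcal K_0$ contains every face spanned by its vertices. The composed simplicial map is a labelling with no opposite labels on an edge. As $\mathbb R^3\setminus\{0\}$ retracts radially onto the sphere, it is undecidable whether a labelling extends.

Apply Lemmas~\ref{lem:probe} and~\ref{lem:embed}. If the labelling does not extend, we are in case (ii). If it extends, a continuous law $\pi$ with values in $\mathcal U$ is feasible with margin $\varepsilon=1/(6400\cdot16^5)$.

Interpolate $\pi$ on a fine triangulation of the box $\mathcal X$, and compose with the projection onto $\mathcal X$. This gives a continuous PWA law $\pi'$ with values in $\mathcal U$ and $\|B(\pi'-\pi)\|\le\varepsilon/2$ on $\mathcal X$ for all admissible $B$. A trajectory of $\pi'$ with margin $\varepsilon/2$ is a trajectory of $\pi$ with margin $\varepsilon$. So case (i) holds for any $\varepsilon_0\le\varepsilon/2$.

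\subsection{Proof of Corollary~\ref{cor}}
\noindent\textbf{(a)} For a given $k$, the existence of a feasible continuous PWA law of complexity at most $k$ is a first-order sentence over the reals. It is therefore decidable \cite{bpr}. A computable bound on $k$ would separate the two cases of Theorem~\ref{thm:cont}.

\noindent\textbf{(b)} Put $\eta=\varepsilon_0/10$. Extend a basic instance by three states $k^0,k^1,k^2$, started at $(1,0,0)$, with dynamics
\begin{align*}
(k^0,k^1,k^2)^+&=(0,k^0,k^1)+w,\\
x^+&=\bar Ax+(\bar B+\theta B_1)u+\textstyle\sum_{s=0}^2\Delta_sk^s+w .
\end{align*}
The columns $\Delta_s\in[-1,1]^d$ are unknown constants. Add the state constraints $|k^s|\le2$ and the terminal constraints $|k^s|\le(s+1)\eta$.

If $\|w\|\le\eta$, each $k^s$ stays within $(s+1)\eta$ of its undisturbed value. The added constraints then hold, and $x$ receives a total disturbance of norm at most $1+10\eta=1+\varepsilon_0$. So in case (i) of Theorem~\ref{thm:cont} the same law is feasible.

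If $w=0$, the new states are known functions of time, and $x$ receives the arbitrary disturbance $\Delta_t\in[-1,1]^d$ at time $t$. A feasible continuous policy would then give one for the basic instance. In case (ii) none exists.

\subsection{Proof of Proposition~\ref{prop}}
\noindent\textbf{(a)} Let $C_t$ state that $(A,B)$ is admissible and that $x_{s+1}-Ax_s-Bu_s\in\mathbb W$ for all $s<t$. Let $O_t$ be the requirement in \eqref{eq:feas} at time $t$. A feasible policy exists exactly when
\[
\exists u_0\forall x_1\cdots\exists u_{N-1}\forall x_N\,\forall(A,B):\ \bigwedge_{t=0}^N(C_t\Rightarrow O_t),
\]
because policies are the choice functions for the existential quantifiers. Quantifier elimination \cite{bpr} gives both claims.

\noindent\textbf{(b)} The state $x_0$ is fixed. For $N\le2$, every policy therefore acts as a state-feedback policy.

\noindent\textbf{(c)} Use (a) to decide whether any policy is feasible with the given margin $\varepsilon$. The answer is yes in case (i). It remains to show that a yes answer yields a feasible continuous policy. This is trivial for $N=1$.

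For $N=2$, keep the first input, and let $\pi_1$ be the second map. Put $\eta=\varepsilon/\bar\beta$, with $\bar\beta$ as in the proof of Theorem~\ref{thm:nexp}. Take a locally finite continuous partition of unity $(\psi_j)$, with $\psi_j$ supported within distance $\eta$ of a point $x^j$. Set
\[
\pi'_1(x)=\textstyle\sum_j\psi_j(x)\,\pi_1(x^j).
\]
Suppose $x_1$ is reachable under $(A,B)$ and $\psi_j(x_1)>0$. Then $x^j$ is reachable under the same $(A,B)$ with the enlarged disturbance set. Hence $\pi_1(x^j)\in\mathcal U$. Since $\|A(x_1-x^j)\|\le\varepsilon$, we also have $Ax_1+B\pi_1(x^j)+\mathbb W\subseteq\mathcal X_N$. Both statements pass to $\pi'_1(x_1)$ by convexity.

\end{document}
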